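# Instance-Optimal Certification of Linear Queries for Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst holds derived answers to a workload of linear queries and wants to learn privately which are too low, too high, or within an error tolerance. We determine the privacy budget this requires, up to polylogarithmic factors, for every workload, every set of derived answers and every database. The budget is governed by the factorization norm of one submatrix of the workload. Its rows are the queries whose error is close to the tolerance, and its columns are a random sample of the records. One mechanism attains this bound without knowing the submatrix, even for adaptively chosen queries, and mechanisms tailored to the database cannot do substantially better. The main tool is a sparse vector theorem that applies to any interactive private mechanism.

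## 1 Introduction

Query release mechanisms often measure a few linear queries and derive answers to many others. When a target query is not a linear combination of the measured ones, its error depends on the data, so the analyst cannot tell whether the derived answer is usable. Mullins, Miklau and Sheldon [1] suggest buying this information: spend some budget on bounding the errors, and keep the answers that meet a tolerance. Their mechanism, SMEB, estimates an upper bound on expected error. Related checks for synthetic data appear in [2, 3].

This pays off only when checking answers is cheaper than measuring them again. What does checking cost? Two kinds of savings are known. The Matrix Mechanism exploits linear structure but pays for the whole workload. The sparse vector technique pays only for queries near or above a threshold but ignores linear structure. They are hard to combine because the set of queries to optimize for is itself private.

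**Contributions.** Call a query a *close call* if its true answer is within a margin $\alpha$ of the threshold it is compared with. Let $\Gamma_\epsilon$ be the factorization norm of the close calls restricted to a random $\epsilon$-fraction of the records.

- We show that, up to polylogarithmic factors, budget $\epsilon$ suffices to decide all comparisons with margin $\alpha$ exactly when $\Gamma_\epsilon\lesssim\epsilon\alpha$ (Theorems 2 and 4). Both directions hold at each individual database.
- We show that any interactive private mechanism can decide comparisons while being run only on the close calls (Theorem 1).
- We give a polynomial-time mechanism that is optimal when all counts in the database are large (Theorem 3).
- We obtain simultaneously valid per-query error bounds whose slack depends only on the inaccurate part of the workload (Corollary 1).

## 2 Preliminaries

The data domain is $[N]$. A database is a vector $x\in\mathbb Z_{\ge0}^N$ with $\|x\|_1\le n$, and $x(C)=\sum_{j\in C}x_j$. Databases are neighbors if they differ by a standard basis vector $e_j$. A query is a vector $q\in[-1,1]^N$ with answer $q^Tx$. A workload $W$ is a set of queries, also viewed as a matrix, and $W|_C$ is its restriction to the columns in $C$.

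Mechanisms receive at most $T\ge2$ requests. We take $\epsilon\le1$ and $\delta,\beta\le1/4$, and put $L=\ln(2NnT/(\epsilon\delta\beta))$. The notation $\tilde O$ hides a fixed power of $L$.

### 2.1 Differential Privacy

**Definition 1** (Differential Privacy; [4])**.** An interactive mechanism is $(\epsilon,\delta)$-DP if, for all neighbors $x,x'$, every adaptive analyst and every set $S$ of transcripts, $\Pr_x(S)\le e^\epsilon\Pr_{x'}(S)+\delta$.

It suffices that the *privacy loss*, the log-likelihood ratio of the transcript, exceed $\epsilon$ with probability at most $\delta$ under $x$. We assume that requests come from a finite pool of arbitrary size, and that released answers are rounded to integers in $[-n,n]$. Rounding adds at most $1$ to the error.

**Proposition 1** ([5, Theorems 1 and 3])**.**

1. *Interleaving interactions with $(\epsilon_i,\delta_i)$-DP mechanisms is $(\sum\epsilon_i,\sum\delta_i)$-DP.*
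2. *Let $\mathcal M$ be $(\epsilon,\delta)$-DP and let $x_0,x_1$ be neighbors. There are interactive systems $\mathcal S_i,\mathcal E_i$ such that $\mathcal M(x_i)$ behaves as the mixture $(1-\delta)\mathcal S_i+\delta\mathcal E_i$, and $\mathcal S_0,\mathcal S_1$ are $(\epsilon,0)$-indistinguishable.*

**Proposition 2** (Exponential mechanism; [6])**.** *Draw $C$ from a finite set $\mathcal F$ with probability proportional to $e^{-\epsilon f(C)}$. With probability at least $1-\beta$, $f(C)\le\min f+\ln(|\mathcal F|/\beta)/\epsilon$.*

### 2.2 Private Query Release

The factorization norm $\gamma_2(W)$ is the minimum, over $W=UV$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $V$. The Matrix Mechanism [7] answers $W$ with error $\tilde O(\gamma_2(W)/\epsilon)$, which is nearly optimal for large databases [8, 9]. Nikolov, Tang and Ullman [10] obtain this error for online queries, and Nikolov and Tang [11] obtain it for adaptive ones.

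We use the following standard facts [12].

- $\gamma_2$ is a norm. It does not increase when rows or columns are deleted or repeated.
- It is at most the largest row norm, and at most the largest column norm.
- Its square is subadditive when rows or columns are concatenated.
- On a block-diagonal matrix it equals the maximum over the blocks.

Write $D_p$ for the diagonal matrix of a vector $p\ge0$. Since $\|AB\|_{\rm tr}\le\|A\|_F\|B\|_F$,

$$\|D_p^{1/2}WD_r^{1/2}\|_{\rm tr}\le\gamma_2(W)\sqrt{\|p\|_1\|r\|_1}.\tag{1}$$

**Proposition 3** (Rounding; [13])**.** *For every matrix $W$ and real vector $y$, there is a random $Y$ with $Y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ and $\mathbb EY=y$ such that each coordinate of $W(Y-y)$ is $O(\gamma_2(W))$-subgaussian. The law of $Y-y$ depends on $y$ only through its fractional part.*

This is the Gram–Schmidt walk applied to the vectors $(V_j,e_j)/\sqrt2$, for an optimal factorization with $\|V_j\|_2\le1$.

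### 2.3 Threshold Tests

To certify a derived answer $a_q$ at tolerance $\eta$, we decide whether $q^Tx$ lies below, inside or above $[a_q-\eta,a_q+\eta]$. This amounts to two comparisons. We therefore consider two kinds of requests.

- Answer$(q)$ returns a number. It is *$\alpha$-correct* if that number is within $\alpha$ of $q^Tx$.
- Compare$(q,b)$ returns $o\in\{-1,0,1\}$. It is *$\alpha$-correct* if $o=\operatorname{sign}(q^Tx-b)$ or $|q^Tx-b|\le\alpha$.

A request is *paid* if it is an Answer, or a Compare that returned $0$. For a list of comparisons $(Q,b)$, the *close calls* $Q_\alpha(x)$ are the rows $q_i$ with $|q_i^Tx-b_i|\le\alpha$.

**Definition 2** (Accuracy)**.** For each $x$, fix a family of *admissible* workloads that is closed under subsets. A mechanism is *$(\alpha,\beta)$-accurate* if, for every $x$ and every analyst, the following holds with probability at least $1-\beta$. Each response is $\alpha$-correct provided that the queries of the earlier paid requests form an admissible workload.

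An $\alpha$-correct comparison returns $0$ only on a close call. By induction, it is therefore enough that the close calls and the answered queries together be admissible. Privacy is always required unconditionally.

The sparse vector technique [14] has margin $\tilde O(\sqrt k/\epsilon)$ when $k$ queries are near or above their thresholds. Bun, Steinke and Ullman [15] count only the close calls. Kaplan, Mansour and Stemmer [16] count only the queries to which a single record contributes. Cohen and Lyu [17] extend this accounting to sequences of general private algorithms.

## 3 The Close-Call Mechanism

The following quantity takes the place of $\sqrt k$.

**Definition 3** (Sampled factorization norm)**.** Let $X_j\sim\mathrm{Poisson}(\epsilon x_j)$ be independent. Then
$$\Gamma_\epsilon(W,x)=\Big(\mathbb E\,\gamma_2\big(W|_{\operatorname{supp}X}\big)^2\Big)^{1/2}.$$

It is nondecreasing in $W$ and in $\epsilon$. A sample at rate $K\epsilon$ is a sum of $K$ samples at rate $\epsilon$, so for every integer $K\ge1$,
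$$\Gamma_{K\epsilon}(W,x)\le\sqrt K\,\Gamma_\epsilon(W,x).\tag{2}$$

**Example 1.** *Let $Q$ contain all prefix queries for $N$ random orderings of the domain, so that $\gamma_2(Q)=\Theta(\sqrt N)$ with high probability. Suppose the close calls are the $N$ prefixes of one unknown ordering. On a large database with full support, the Matrix Mechanism and the tests of [14–17] guarantee margin about $\sqrt N/\epsilon$ at best. The close calls have factorization norm $O(\log N)$, so our margin is $\tilde O(1/\epsilon)$.*

The outer layer of the mechanism is Algorithm 1. It wraps any mechanism $\mathcal M$ that accepts Answer requests. Given a comparison, it computes how $\mathcal M$ would respond, and it runs $\mathcal M$ only if the outcome is in doubt. For $u\in\mathbb R$, let $P_u$ be the distribution on $\{-1,0,1\}$ with $P_u(o)\propto e^{ou}$.

> **Algorithm 1: Close-Call Wrapper**
>
> **Data:** Database $x$, interactive mechanism $\mathcal M$, $\kappa=2\ln(2T/\beta)$
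>
> $h\leftarrow$ the empty history of $\mathcal M$
>
> **on** Answer$(q)$: forward $q$ to $\mathcal M$, update $h$, and return the answer
>
> **on** Compare$(q,b)$:
> 1. **predict** $p\leftarrow\Pr[\mathcal M(x)\text{ answers }q\text{ with a value above }b\mid h]$
> 2. **test** by drawing $o\sim P_{\kappa(2p-1)}$
> 3. **forward** $q$ to $\mathcal M$ and update $h$ if $o=0$
> 4. **return** $o$

The probability in step 1 averages over the hidden coins of $\mathcal M$, given $x$ and the visible history.

**Theorem 1.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP and $(\alpha,\beta)$-accurate, and suppose $\epsilon'=33\kappa\epsilon\ln(2/\delta)\le1$. Then Algorithm 1 is $(\epsilon',9\kappa T\delta)$-DP. It is $(\alpha,6\beta)$-accurate for the same admissible workloads.*

The closest precedent is the boundary wrapper of Cohen and Lyu [17]. It also uses output probabilities to add an "in doubt" outcome, but it treats independent runs of private algorithms and charges for them by composition. Theorem 1 allows hidden state and correlated noise, so it keeps whatever savings $\mathcal M$ has over composition. Its proof does not use linearity.

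We apply the wrapper to an inner mechanism whose error adapts to the records in the database. The result is the Close-Call Mechanism.

**Theorem 2.** *There is $\Lambda_1=\tilde O(1)$ such that, for every $g\ge1$, some $(\epsilon,\delta)$-DP mechanism is $(\Lambda_1g/\epsilon,\beta)$-accurate when the workloads with $\Gamma_\epsilon(W,x)\le g$ are admissible. In particular, take $g=\epsilon\alpha/\Lambda_1$. With probability at least $1-\beta$, the mechanism is $\alpha$-correct on a whole list $(Q,b)$ whenever*
$$1+\Gamma_\epsilon\big(Q_\alpha(x),x\big)\le\epsilon\alpha/\Lambda_1 .$$

The next result is a building block for Theorem 2. Like SMEB, its mechanism splits a query into a supported part and an unsupported remainder. It does so at several scales, using supporting subspaces learned from the paid queries.

**Theorem 3.** *For every $g\ge1$, some polynomial-time $(\epsilon,\delta)$-DP mechanism is $(O(gL^4/\epsilon),\beta)$-accurate when the workloads with $\gamma_2(W)\le g$ are admissible.*

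For Answer requests alone, a guarantee of this form is due to [11]. Theorems 2 and 3 give the per-query error bounds sought in [1].

**Corollary 1.** *Let $a$ be any public derived answers to a workload $Q$ of $m$ queries, and take $T=3m$. Put $\mathrm{err}_q=|q^Tx-a_q|$ and $Q_{>\eta}=\{q:\mathrm{err}_q>\eta\}$. Some $(\epsilon,\delta)$-DP mechanism outputs bounds $\hat\beta_q$ such that, with probability at least $1-\beta$, every $q\in Q$ satisfies*
$$\mathrm{err}_q\le\hat\beta_q\le\mathrm{err}_q+\inf_{\eta\ge0}\Big\{12\eta+\tilde O\Big(\frac{1+\Gamma_\epsilon(Q_{>\eta},x)}{\epsilon}\Big)\Big\}.$$
*It also outputs corrected answers whose maximum error is at most the same infimum. With $\gamma_2(Q_{>\eta})$ in place of $\Gamma_\epsilon(Q_{>\eta},x)$, this is possible in polynomial time.*

All proofs are in Appendix A.

## 4 Optimality

A constant output is perfect at any single database. As is usual for instance optimality [18], we therefore require a competitor to work on a neighborhood of $x$. The competitor may be designed with full knowledge of $x$, $Q$ and $b$.

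**Theorem 4.** *There is $\Lambda_2=\operatorname{polylog}(mN)$ with the following property. Let $(Q,b)$ be a list of $m$ comparisons, let $\epsilon\le1/\Lambda_2$, and let $\delta\le\epsilon/\sqrt N$. Define*
$$\mathcal N_\epsilon(x)=\{x':\ \operatorname{supp}x'\subseteq\operatorname{supp}x,\ \ \|x'\|_1\le3\|x\|_1,\ \ x'_j\le4x_j+\Lambda_2/\epsilon\ \text{ for all }j\}.$$
*Suppose some $(\epsilon,\delta)$-DP mechanism is $\alpha$-correct on each comparison separately with probability at least $2/3$, at every database in $\mathcal N_\epsilon(x)$. Then*
$$\Gamma_\epsilon\big(Q_\alpha(x),x\big)\le\Lambda_2(1+\epsilon\alpha).$$

The factorization lower bounds of [8, 9] concern numerical answers on a worst-case database. Theorem 4 concerns only signs, at prescribed thresholds and near a prescribed database.

**Corollary 2** (Instance optimality)**.** *There is $K=\tilde O(1)$ such that the following holds for every list $(Q,b)$, every $x$ and every $\alpha\ge K/\epsilon$. Suppose some mechanism meets the hypothesis of Theorem 4 with budget $\epsilon/K$. Then the Close-Call Mechanism with budget $\epsilon$ is $\alpha$-correct on all comparisons at $x$ with probability at least $1-\beta$.*

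The margin is the same for both mechanisms. The condition $\alpha\ge K/\epsilon$ says that it is at least the competitor's noise scale for one counting query.

If every count of $x$ is at least $\sqrt{\ln2N}/\epsilon$, Lemma 7 sharpens the conclusion of Theorem 4 to $\gamma_2(Q_\alpha(x))=O(\epsilon\alpha)$. On such databases the polynomial-time mechanism is already optimal up to polylogarithmic factors.

The earlier guarantees correspond to upper bounds on $\Gamma_\epsilon(Q_\alpha(x),x)$, so Theorem 2 recovers each of them up to polylogarithmic factors.

| Upper bound on $\Gamma_\epsilon(Q_\alpha(x),x)$ | Guarantee recovered |
|---|---|
| Square root of the number of close calls | Sparse vector [14, 15] |
| Largest column norm of $Q_\alpha(x)$ on $\operatorname{supp}x$ | Individual charging [16] |
| $\gamma_2(Q)$ | Matrix Mechanism [7, 11] |
| $\sqrt{\epsilon n}$ | Private multiplicative weights [19] |

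## 5 Limitations and Future Work

The mechanism of Theorem 2 is not efficient, and we leave open whether its guarantee is attainable in polynomial time on sparse databases. The mechanism of Theorem 3 is polynomial in the domain size, so it needs an explicit data vector. We have not optimized logarithmic factors or evaluated either mechanism empirically. Finally, our guarantees are for approximate differential privacy, whereas SMEB satisfies zCDP. The cost of certification under zCDP or pure privacy is not settled here.

## A Proofs

Auxiliary symbols are local to each subsection.

### A.1 The Wrapper

Note that $P_u(o\ne\operatorname{sign}u)\le2e^{-|u|}$. The first lemma lets us charge the test only when it returns $0$. It is a form of target charging [11, 17].

**Lemma 1.** *If $\omega>1$ and $t=\omega|u-u'|\le1/4$, then*
$$\mathbb E_{o\sim P_u}\exp\Big((\omega-1)\ln\frac{P_u(o)}{P_{u'}(o)}-2t^2\,\mathbf 1[o=0]\Big)\le1 .$$

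*Proof.* Let $Z(v)=1+2\cosh v$, $A=\ln Z$ and $w=\omega u-(\omega-1)u'$. The expectation equals
$$e^{A(w)-\omega A(u)+(\omega-1)A(u')}\big(1-P_w(0)(1-e^{-2t^2})\big).$$
We have $|A'|\le1$ and $A''=(Z+3)/Z^2\le2/Z$. The segment from $u'$ to $w$ has length $t$, so $A''\le2e^{1/4}P_w(0)$ on it. Since $u=w/\omega+(1-1/\omega)u'$, the first factor is at most $\exp(e^{1/4}t^2P_w(0))$. The second is at most $\exp(-\frac{15}8t^2P_w(0))$. □

**Proof of Theorem 1.**

*Accuracy.* For fixed $x$, the wrapper and its analyst together form an analyst for $\mathcal M$. The forwarded queries are exactly the paid ones. Consider three events.

1. $\mathcal M$ answers incorrectly while its earlier queries are admissible. This has probability at most $\beta$.
2. At some comparison, the earlier forwarded queries are admissible, yet $\mathcal M$ would answer $q$ incorrectly with conditional probability above $1/4$. An analyst could forward the first such $q$, so this has probability at most $4\beta$.
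3. A test with $|u|\ge\kappa/2$ fails to return $\operatorname{sign}u$. This has probability at most $2Te^{-\kappa/2}=\beta$.

Outside these events, and while admissibility holds, $q^Tx>b+\alpha$ implies $p\ge3/4$ and hence $o=1$. The other side is symmetric.

*Reduction to pure privacy.* Fix neighbors $x_0,x_1$ and a deterministic analyst, and include all answers of $\mathcal M$ in the transcript. The wrapper uses $x$ only through the system $\mathcal M(x)$. It can therefore also be applied to the systems $\mathcal S_i$ of Proposition 1.

While wrapping $\mathcal M(x_i)$, let $f$ be the posterior probability of the component $\mathcal E_i$ given $h$. The tests use only visible information and fresh coins. Hence $f$ is also the posterior given the whole transcript, and $\mathbb Ef=\delta$ at each request.

The next-answer laws of $\mathcal M(x_i)$ and $\mathcal S_i$ differ by at most $f$ in total variation. The values of $u$ then differ by at most $2\kappa f$, and the laws of $o$ by at most $\kappa f$. Summing over requests, the two wrapped transcripts are within total variation distance $2\kappa T\delta$.

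*The pure case.* Now wrap $\mathcal S_0$ and compare with $\mathcal S_1$. Put
$$\psi=\frac{\Pr_{\mathcal S_1}[h]}{\Pr_{\mathcal S_0}[h]}\in[e^{-\epsilon},e^\epsilon],\qquad \Phi=4\epsilon^2-(\psi-1)^2\in[2\epsilon^2,4\epsilon^2].$$
Let $d$ be the total variation distance between the two next-answer laws for the current query. Their ratio lies in $[e^{-2\epsilon},e^{2\epsilon}]$, so $d\le2\epsilon$.

If the query is forwarded, the new ratio $\psi'$ satisfies $\mathbb E\psi'=\psi$ and $\mathbb E|\psi'-\psi|=2\psi d\ge d$. Therefore
$$\mathbb E\Phi'=\Phi-\operatorname{Var}\psi'\le\Phi-d^2\le\Phi\,e^{-d^2/(4\epsilon^2)}.\tag{3}$$

Let $\omega=1/(16\kappa\epsilon)\ge2$. The two test parameters differ by at most $2\kappa d$. So Lemma 1 applies, with $2t^2\le d^2/(32\epsilon^2)$. Its charge arises only when the query is forwarded, and then (3) covers it.

Let $Y$ be the accumulated privacy loss of the tests. We have shown that $\Phi e^{(\omega-1)Y}$ is a supermartingale, so $\mathbb Ee^{(\omega-1)Y}\le2$ at the end. By Markov's inequality, $Y\le32\kappa\epsilon\ln(2/\delta)$ except with probability $\delta$. The total loss is $Y-\ln\psi$, which is then at most $\epsilon'$.

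Undoing the reduction gives the additive term $\delta+(1+e)2\kappa T\delta\le9\kappa T\delta$. □

### A.2 The Polynomial-Time Mechanism

We may assume $g\le\sqrt T$, since any $T$ queries have norm at most $\sqrt T$. For a large constant $C$, set
$$S=\lceil\log_4T\rceil,\quad K=CgL,\quad\omega=1+\frac{\ln(4N/\delta)}\epsilon,\quad\lambda=4\omega K,\quad\tau=\lambda\ln\frac{10TS}\beta .$$

The mechanism keeps weights $w_j$, initially $1/N$, and we write $\|v\|_w^2=\sum_jw_jv_j^2$. To *charge* a vector $v$ is to multiply each $w_j$ by $1+v_j^2/K^2$. If the total weight ever exceeds $2$, the mechanism halts and returns $0$ from then on. It accesses the data in only two ways.

- Test$(v,b)$ draws $o\sim P_{(v^Tx-b)/\lambda}$ and charges $v$ if $o=0$.
- Measure$(v)$ returns $v^Tx+\mathcal N(0,\lambda^2)$ and charges $v$.

For each scale $s\in[S]$, it keeps a subspace $E_s$, initially $\{0\}$, and a list of measured pairs $(v_i,y_i)$. The estimate $\hat x_s$ minimizes $\sum_i(y_i-v_i^Tz)^2+\|z\|_2^2/n^2$ over $z$. We put $E_0=\{0\}$. Updating an estimate only after a detected mistake follows [19, 20], and layered estimates with weighted charging also appear in [11].

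> **Algorithm 2: Processing a request with query $q$**
>
> 1. **decompose** Let $p_s\in E_s$ minimize $4^s\|q-p\|_w^2+\|q-p\|_\infty^2/(4g^2)$, and let $p_0=0$. Let $s^*\in\{0,\dots,S\}$ be largest such that the minimum is at most $1$ for all $1\le s\le s^*$. Put $v_s=p_s-p_{s-1}$ and $r=q-p_{s^*}$.
> 2. **estimate** For $s=1,\dots,s^*$, let $\hat y=v_s^T\hat x_s$ and run Test$(v_s,\hat y-4\tau)$ and Test$(v_s,\hat y+4\tau)$. If the outcomes are $(1,-1)$, use $\hat y$. Otherwise declare a *mistake*, use $y=$ Measure$(v_s)$, and add $(v_s,y)$ to list $s$. Let $Y$ be the sum of the values used.
> 3. **respond** with Test$(r,b-Y)$ for Compare$(q,b)$, or with $Y+{}$Measure$(r)$ for Answer$(q)$.
> 4. **extend** If the request was paid and $s^*<S$, replace $E_{s^*+1}$ by its span with $q$.

By construction, with the weights at the start of the request,
$$\|v_s\|_\infty,\ \|r\|_\infty\le4g\le K,\qquad\|v_s\|_w\le6\cdot2^{-s},\qquad\|r\|_w\le2\cdot2^{-s^*}.\tag{4}$$

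**Lemma 2.** *If the paid queries have $\gamma_2\le g$, then at most $3g^24^s$ queries have been added to $E_s$.*

*Proof.* Let $A$ have the added queries $q_1,\dots,q_d$ as rows. Let $w^{(i)}$ be the weights with which $q_i$ was decomposed. Write $\|v\|_\infty^2$ as the maximum of $\|v\|_\nu^2$ over probability vectors $\nu$. By the minimax theorem, there is a probability vector $\nu_i$ such that $q_i$ has distance at least $2^{-s}$ from $\operatorname{span}(q_1,\dots,q_{i-1})$ under the weights $w^{(i)}+4^{-s}\nu_i/(4g^2)$.

Weights only grow, so all these distance bounds hold under
$$\bar w=w^{(d)}+\frac{4^{-s}}{4g^2}\sum_i\nu_i .$$
By Gram–Schmidt, the $d$ singular values of $AD_{\bar w}^{1/2}$ have product at least $2^{-sd}$. Their sum is therefore at least $d2^{-s}$. Now (1) gives
$$d4^{-s}\le g^2\|\bar w\|_1\le2g^2+d4^{-s}/4,$$
which proves the claim. □

**Proof of Theorem 3.** Each step is a convex quadratic program or linear algebra, so the running time is polynomial.

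*Privacy.* The state is a function of the outputs of Test and Measure. Fix neighbors that differ in coordinate $j$. The halting rule ensures $w_j\le4$, so the charged vectors always satisfy $\sum v_j^2\le2K^2\ln(4N)$.

Let $Z$ be the privacy loss. Since $\omega|v_j|/\lambda\le1/4$, Lemma 1 and the Gaussian moment formula show that
$$\exp\Big((\omega-1)Z-\frac{2\omega^2}{\lambda^2}\sum_{\rm charged}v_j^2\Big)$$
is a supermartingale. Hence $\mathbb Ee^{(\omega-1)Z}\le(4N)^{1/4}$, and $\Pr[Z>\epsilon]\le\delta$.

*Accuracy.* With probability at least $1-\beta$, all of the at most $5TS$ calls to Test and Measure are $\tau$-correct. Every value used in step 2 then has error at most $5\tau$. So responses are $(5S+1)\tau$-correct until the mechanism halts. It remains to show that it does not halt while the earlier paid queries are admissible.

First we count mistakes at scale $s$. On a mistake, $|v_s^Tx-\hat y|\ge3\tau$, so $|y-\hat y|\ge2\tau$. Let $J=I/n^2+\sum_iv_iv_i^T$ and $\ell=v_s^TJ^{-1}v_s$ before the update. The update raises the least-squares minimum by $(y-\hat y)^2/(1+\ell)$ and multiplies $\det J$ by $1+\ell$.

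All vectors in list $s$ lie in $E_s+E_{s-1}$, which has dimension $O(g^24^s)$ by Lemma 2. The number of mistakes with $\ell>1$ is thus at most $D=\log_2\det(n^2J)=O(g^24^sL)$, where $J$ is now the final matrix. After $\mu$ mistakes, the choice $z=x$ bounds the minimum by $\mu\tau^2+1$. Hence $2\tau^2(\mu-D)\le\mu\tau^2+1$, and $\mu\le2D+1$.

Vectors $v_s$ are charged only on mistakes, at most three times per mistake. Remainders with $s^*=s$ are charged $O(g^24^s)$ times. For $s<S$ this follows from Lemma 2, and for $s=S$ from $T\le4^S$.

Within one request, each weight grows by a factor of at most $(1+16g^2/K^2)^{3S+1}\le2$. By (4), each charge at scale $s$ therefore adds $O(4^{-s}/K^2)$ to the total weight. The total added is $O(Sg^2L/K^2)$, which is below $1$ for large $C$. □

### A.3 Adapting to the Records

Call $W$ *$(g,\epsilon)$-trimmable at $x$* if every set $B$ of $k$ of its rows has a column set $J$ with $\gamma_2(B|_J)\le g$ and $x([N]\setminus J)\le k/\epsilon$. We first show that a nearly as good set can be found in a small public family.

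**Lemma 3.** *For a matrix $B$ with $k$ rows and $g>0$, there is a family $\mathcal F(B,g)$ of subsets of $[N]$ such that:*

1. *$\ln|\mathcal F(B,g)|=O(k\ln^22N)$;*
2. *every member $C$ has $\gamma_2(B|_C)=O(g\sqrt{\ln2N})$;*
3. *every $J$ with $\gamma_2(B|_J)\le g$ is contained in a member.*

*Proof.* Let $\ell=\lceil\log_24N\rceil$ and $t=\sqrt{2\ln(8N\ell)}$. View the columns $B_j$ as points of $\mathbb R^k$. Let $\mathcal F(B,g)$ consist of the sets $C$ that are cut out by $2\ell$ halfspaces and satisfy $\gamma_2(B|_C)\le3gt$. By Sauer's lemma, single halfspaces cut out at most $(N+1)^{k+1}$ sets. This gives the first two claims.

For the third, write $B|_J=UV$ with row norms of $U$ at most $g$ and column norms of $V$ at most $1$. Put $\Sigma=UU^T+g^2I$ and $c_j=\Sigma^{-1/2}B_j$. Then $\|c_j\|_2\le1$ for $j\in J$. Draw independent standard Gaussian vectors $z_1,\dots,z_\ell$ and set
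$$C=\{j:|z_i^Tc_j|\le t\text{ for all }i\}.$$

The probability that $J\not\subseteq C$ is at most $2N\ell e^{-t^2/2}=1/4$. The probability that $C$ contains some $j$ with $\|c_j\|_2>2t$ is at most $N2^{-\ell}\le1/4$. If neither happens, the factorization $B_j=\Sigma^{1/2}c_j$ gives $\gamma_2(B|_C)\le2\sqrt2\,gt$, so $C\in\mathcal F(B,g)$. □

**Lemma 4.** *If $\Gamma_\epsilon(W,x)\le g$, then $W$ is $(O(g\sqrt L),\epsilon/O(L^2))$-trimmable at $x$.*

*Proof.* Fix $B\subseteq W$ and let $\mathcal F=\mathcal F(B,2g)$. By Markov's inequality, $\operatorname{supp}X$ lies in a member of $\mathcal F$ with probability at least $3/4$. It lies in a given $C$ with probability $e^{-\epsilon x([N]\setminus C)}$. So some member has $x([N]\setminus C)\le\ln(2|\mathcal F|)/\epsilon$. □

**Lemma 5.** *For $g\ge1$, some $(\epsilon,\delta)$-DP mechanism for Answer requests is $(\tilde O(g/\epsilon),\beta)$-accurate when the $(g,\epsilon)$-trimmable workloads are admissible.*

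We describe the mechanism before proving the lemma. Each domain element has a public *level*, initially $0$. Let $c^*=\lfloor\log_2n\rfloor+1$ and $n_c=n2^{-c}$. Elements that reach level $c^*$ are ignored. Let $g'=O(g\sqrt L)$ be the norm bound for members of $\mathcal F(B,2g)$, and set
$$G=1+2(1+\log_2T)g',\qquad\epsilon_1=\frac{\epsilon}{10c^*+8\ln(2/\delta)},\qquad\rho=C_0\Delta G\sqrt L .$$
Here $C_0$ is a large constant, and the integer $\Delta=\tilde O(1/\epsilon)$ is fixed below. Each level $c<c^*$ keeps two objects.

- The first is a copy $\mathcal M_c$ of the mechanism of Theorem 3. It has norm parameter $G$, horizon $3T$, privacy $(\epsilon/2c^*,\delta/2c^*)$ and failure probability $\beta/2c^*$. Let $\alpha_0=\tilde O(g/\epsilon)$ be its accuracy, and put $\theta=\rho+4\alpha_0$.
- The second is a set of candidate databases, as in the median mechanism [20]. Initially it contains all $z\in\Delta\mathbb Z_{\ge0}^N$ with $\|z\|_1\le2n_c$. There are at most $(N+1)^{2n_c/\Delta}$ of these.

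> **Algorithm 3: Processing Answer$(q)$**
>
> 1. **estimate** For each $c<c^*$, let $u$ equal $q$ on the elements at level $c$ and $0$ elsewhere. Let $\hat y$ be a median of $u^Tz$ over the candidates, or $0$ if none remain. Send Compare$(u,\hat y-\theta)$ and Compare$(u,\hat y+\theta)$ to $\mathcal M_c$. If the outcomes are $(1,-1)$, use $\hat y$. Otherwise declare a *mistake* at level $c$, use $y=$ Answer$(u)$ from $\mathcal M_c$, and delete the candidates with $|u^Tz-y|>\rho+\alpha_0$.
> 2. **respond** with the sum of the values used.
> 3. **trim** Suppose level $c$ has just made its $t$-th mistake. For each power of two $k$ dividing $t$, let $B$ consist of the original queries $q$ of its last $k$ mistakes. Let $D$ be the set of elements now at level $c$. Draw $C\in\mathcal F(B,2g)$ with probability proportional to $e^{-\epsilon_1x(D\setminus C)}$, and move $D\setminus C$ to level $c+1$.

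**Lemma 6.** *On every run and at all times, the vectors $u$ of the mistakes at level $c$ form a matrix $U_c$ with $\gamma_2(U_c)\le G$.*

*Proof.* The mistakes during which element $j$ was at level $c$ form an interval $[a,b]$ of row indices, possibly empty. Column $j$ of $U_c$ vanishes elsewhere. Split $[a,b-1]$ into dyadic blocks, with at most two of each size. Element $j$ survived the trimming of each of these blocks, so it belongs to the set $C$ drawn for that block.

Group these pieces of $U_c$ by block size, and by whether the piece is the first or second of that size in its column. This gives at most $2(1+\log_2T)$ matrices. After permuting columns, each is block diagonal, and its blocks are submatrices of matrices $B|_C$. So each has norm at most $g'$. The remaining entries $(b,j)$ number at most one per column and form a matrix of norm at most $1$. □

**Proof of Lemma 5.**

*Privacy.* We treat the trimming steps as one interactive mechanism and follow the set cover analysis of [21]. Let $x'=x\pm e_j$. In one draw, let $I$ indicate that $j$ is moved, and let $\pi$ be its conditional probability under $x$. The privacy loss of the draw is
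$$\pm\epsilon_1I+\ln\mathbb Ee^{\mp\epsilon_1I}\le\epsilon_1(I+2\pi).$$

Always $\sum I\le c^*$. Since $\mathbb Ee^{-I}\le e^{-\pi/2}$, the process $\exp\sum(\pi/2-I)$ is a supermartingale. So $\sum\pi\le2c^*+2\ln(2/\delta)$ except with probability $\delta/2$, and the total loss is then at most $\epsilon/2$. Proposition 1 combines this with the mechanisms $\mathcal M_c$.

*Accuracy.* Requests to $\mathcal M_c$ are paid only on mistakes. By Lemma 6, all responses of all the $\mathcal M_c$ are $\alpha_0$-correct with probability at least $1-\beta/2$.

Consider the run through the end of a request whose predecessors are admissible. One extra row adds at most $1\le g$ to $\gamma_2$. So for each block of size $k$, some member of $\mathcal F(B,2g)$ misses at most $k/\epsilon$ records. There are at most $2Tc^*$ draws in the whole run. By Proposition 2, with probability at least $1-\beta/2$, every such draw moves $\tilde O(k/\epsilon)$ records. This bound does not depend on $\Delta$.

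Let $x^c$ be the restriction of $x$ to the elements that have reached level $c$ by this point. We show by induction on $c$ that $\|x^c\|_1\le n_c$. This holds for $c=0$.

Apply Proposition 3 to $U_c$ and $x^c/\Delta$. By Markov's inequality and a union bound over rows, some initial candidate $z$ satisfies $\|U_c(z-x^c)\|_\infty\le\rho$. Since $U_cx^c=U_cx$, this candidate has not been deleted.

On a mistake, $|y-\hat y|\ge\theta-2\alpha_0>\rho+\alpha_0$, so at least half of the candidates are deleted. Level $c$ has therefore made at most $(2n_c/\Delta)\log_2(N+1)$ mistakes. Each mistake lies in at most $1+\log_2T$ blocks. It follows that
$$\|x^{c+1}\|_1\le\frac{n_c}{\Delta}\,\tilde O(1/\epsilon)\le\frac{n_c}2$$
for a suitable $\Delta=\tilde O(1/\epsilon)$. This completes the induction.

Since $n_{c^*}<1$, no record is ignored. The error of the response is at most $c^*(\theta+\alpha_0)=\tilde O(g/\epsilon)$. □

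**Proof of Theorem 2.** Trimmability is preserved when its second parameter decreases. Run the mechanism of Lemma 5 with norm parameter $O(g\sqrt L)$, failure probability $\beta/6$, and privacy $(\epsilon_0,\delta/(9\kappa T))$, where $\kappa=2\ln(12T/\beta)$. Take $\epsilon_0=\epsilon/O(L^2)$ small enough for Lemma 4 and for Theorem 1 to give $\epsilon'\le\epsilon$. Then apply Algorithm 1. □

**Proof of Corollary 1.** Split half of the budget among runs of Theorem 2 with $g=1,2,4,\dots$, up to the first value that is at least $\sqrt m$. Their accuracies are $\alpha_g=\Lambda g/\epsilon$ for a common $\Lambda=\tilde O(1)$. In each run, compare every $q$ with $a_q\pm2\alpha_g$. Keep $a_q$ if the outcomes place $q^Tx$ between these thresholds, and otherwise request an answer.

Fix $\eta$. Take the first run with $\alpha_g>\eta$ and $g\ge\Gamma_\epsilon(Q_{>\eta},x)$. By induction, its paid queries have $\mathrm{err}_q\ge\alpha_g$, so they are admissible. If there is no such run, take the last one, in which every workload is admissible. The chosen run has maximum error at most
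$$3\alpha_g\le6\eta+6\Lambda\big(1+\Gamma_\epsilon(Q_{>\eta},x)\big)/\epsilon .$$

The maximum error of a public vector of answers has sensitivity $1$. Spend the remaining budget on Laplace upper confidence bounds for these errors, each with slack $\tilde O(1/\epsilon)$. Let $y$ be the answers with the smallest bound $\hat\beta$, and output $\hat\beta_q=|y_q-a_q|+\hat\beta$. The triangle inequality gives $\mathrm{err}_q\le\hat\beta_q\le\mathrm{err}_q+2\hat\beta$. □

### A.4 The Lower Bound

The first lemma handles columns with large counts. It is a correlation argument in the fingerprinting tradition [22], with a prior taken from an optimal factorization. Throughout, $R=\sqrt{\ln2N}/\epsilon$.

**Lemma 7.** *Let $\epsilon\le10^{-4}$ and $\delta\le\epsilon/\sqrt N$. Let $z\in\mathbb R_{\ge0}^N$ satisfy $\|Az-b\|_\infty\le\alpha$, and suppose $z_j\ge R$ for all $j\in J$. Suppose an $(\epsilon,\delta)$-DP mechanism is $\alpha$-correct on each comparison of $(A,b)$ with probability at least $2/3$, at every database $x'\le\lceil2z\rceil$. Then, for an absolute constant $C_1$,*
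$$\gamma_2(A|_J)\le C_1\epsilon\big(\alpha+\gamma_2(A|_{\operatorname{supp}z})\big).$$

*Proof.* Write $G=\gamma_2(A|_{\operatorname{supp}z})$ and $\gamma_0=\gamma_2(A|_J)$, and assume $\gamma_0>0$. Append the rows of $(\gamma_0/10)I$ to $A|_J$, obtaining $\bar A$. Then $\gamma=\gamma_2(\bar A)\in[\gamma_0,1.1\gamma_0]$.

*The prior.* Taking $H=V^TV$ in a factorization shows that
$$\gamma^2=\min\big\{\max_i\bar a_i^TH^{-1}\bar a_i:\ H\succ0,\ H_{jj}\le1\big\}.$$
The appended rows keep $H^{-1}$ bounded, so the minimum is attained. At the optimum, $(H^{-1})_{jj}\le121$.

The KKT conditions give a probability vector $p$ supported on the tight rows, and a vector $r\ge0$ supported on $\{j:H_{jj}=1\}$, such that $\bar A^TD_p\bar A=HD_rH$. Consequently, for some contraction $O$,
$$\|r\|_1=\gamma^2,\qquad D_p^{1/2}\bar A=OD_r^{1/2}H,\qquad\|D_p^{1/2}\bar AD_r^{1/2}\|_{\rm tr}=\operatorname{tr}(D_rH)=\gamma^2 .$$
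Let $P$ be the mass of $p$ on the original rows. Applying (1) to the two groups of rows gives $\gamma^2\le\gamma\gamma_0(\sqrt P+0.1)$. Hence $P\ge0.8$.

Set $t=100\epsilon$ and $\sigma=\gamma/t$. Draw $\xi\sim\mathcal N(0,H^{-1}/t^2)$ on the coordinates in $J$, and put $y=\bar A\xi$ and $\zeta=t^2H\xi$. Then $y_i\sim\mathcal N(0,\sigma^2)$ when $p_i>0$. Also $\zeta_j\sim\mathcal N(0,h_j)$ with $h_j\le t^2$.

Round $z+\xi$ to $Y$ using Proposition 3 for $A|_{\operatorname{supp}z}$. Clip $Y$ to the box $[0,\lceil2z\rceil]$ and run the mechanism. Let $s$ be its output, extended by $0$ on the appended rows. Let $\mu_\xi$ be the law of $s$ given $\xi$. Rounding commutes with integer shifts, so $\mu_\xi$ and $\mu_{\xi+e_j}$ are $(\epsilon,\delta)$-indistinguishable.

*Privacy limits correlation.* Clip the density ratio to $[e^{-\epsilon},e^\epsilon]$. This writes $\mu_{\xi+e_j}-\mu_\xi=f_j\mu_\xi+\nu_j$, where $|f_j|\le2\epsilon$ and $\nu_j$ has total absolute mass at most $2\delta$. So the matrix with entries
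$$\mathbb E_{\mu_{\xi+e_j}}s_i-\mathbb E_{\mu_\xi}s_i$$
is a matrix of inner products $\langle s_i,f_j\rangle_{\mu_\xi}$ plus a matrix with entries at most $2\delta$ in absolute value. Its norm is at most $2\epsilon+2\delta\sqrt N\le4\epsilon$.

By the Gaussian shift formula, its average over $\xi$ has entries $\mathbb E[s_i(e^{\zeta_j-h_j/2}-1)]$. Moreover,
$$\mathbb E\big(e^{\zeta_j-h_j/2}-1-\zeta_j\big)^2=e^{h_j}-1-h_j\le t^4 .$$
Hence $\gamma_2(\mathbb E[s\zeta^T])\le4\epsilon+t^2$. By (1),
$$\sum_ip_i\mathbb E[s_iy_i]=t^{-2}\,\mathbb E\langle D_p^{1/2}s,\,OD_r^{1/2}\zeta\rangle\le t^{-2}\gamma(4\epsilon+t^2)\le0.05\sigma.\tag{5}$$

*Accuracy forces correlation.* Fix an original row with $p_i>0$. Its rounding error $\rho_i=a_i^T(Y-z-\xi)$ satisfies $\mathbb E|\rho_i|=O(G)$. Let $\mathcal G$ be the event that $\|\xi\|_\infty\le R$ and $|y_i|>2\alpha+|\rho_i|$.

On $\mathcal G$ no clipping occurs, and $a_i^TY-b_i$ has the sign of $y_i$ and magnitude above $\alpha$. So $\mathbb E[s_iy_i\mid\xi,Y]\ge|y_i|/3$ there. Each $\xi_j$ has standard deviation at most $0.11/\epsilon$, so $\Pr[\|\xi\|_\infty>R]\le2^{-40}$. Therefore
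$$\mathbb E[s_iy_i]\ge\tfrac13\mathbb E|y_i|-\tfrac43\mathbb E\big[|y_i|\mathbf 1_{\mathcal G^c}\big]\ge\tfrac13\sqrt{2/\pi}\,\sigma-\tfrac43\big(2\alpha+O(G)+2^{-20}\sigma\big).$$

Summing with weights $p_i$ gives at least $0.2\sigma-O(\alpha+G)$. With (5), this yields $\sigma=O(\alpha+G)$. Finally, $\gamma_0\le\gamma=100\epsilon\sigma$. □

A sparse database has no large counts. The next lemma creates them on most of a random sample, without moving the query answers away from their thresholds.

**Lemma 8.** *Let $A$ have at most $m$ rows, and let $X_j\sim\mathrm{Poisson}(x_j/4R)$ independently. There is $\lambda=O(\ln2mN)$ such that, with probability at least $1-1/N$, every set $B$ of $k\ge1$ rows of $A$ has a real vector $z\ge0$ with these properties:*

1. *$Bz=Bx$ and $\|z\|_1=\|x\|_1$;*
2. *$\operatorname{supp}z\subseteq\operatorname{supp}x$, and $z_j\le2x_j+2R\lambda$ for all $j$;*
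3. *$z_j\ge R$ for all but $2\lambda k$ elements of $\operatorname{supp}X$.*

*Proof.* For a fixed set $F$, we have $\mathbb Ee^{X(F)}\le e^{x(F)/2R}$. Hence
$$\Pr[2RX(F)-x(F)>2Ru]\le e^{-u}.$$
Apply this with $u=\lambda k$ to each of the at most $m^k$ sets $B$ of size $k$, and to each of the at most $(N+1)^{k+1}$ sets $F$ that a halfspace cuts from the columns of $B$. Apply it also to singletons, with $u=\lambda$. For a suitable $\lambda$, none of these events occurs with probability at least $1-1/N$.

Fix $B$. Consider the feasible linear program that maximizes $\|y\|_1$ subject to
$$0\le y\le2RX,\qquad0\le y'\le x,\qquad B(y+y')=Bx,\qquad\mathbf 1^T(y+y')=\mathbf 1^Tx .$$
By duality, its value is the minimum of
$$\sum_j\big[2RX_j(1-f_j)_++x_j(f_j)_+\big]$$
over affine functions $f_j=v^TB_j+v_0$. Let $\phi_j$ be $f_j$ clipped to $[0,1]$. The last sum is at least
$$2R\|X\|_1-\sum_j(2RX_j-x_j)\phi_j=2R\|X\|_1-\int_0^1(2RX-x)(\{f>t\})\,dt\ge2R\|X\|_1-2R\lambda k .$$

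An optimal solution thus has $\sum_j(2RX_j-y_j)\le2R\lambda k$. Each $j\in\operatorname{supp}X$ with $y_j<R$ contributes more than $R$ to this sum, so there are at most $2\lambda k$ of them. Take $z=y+y'$. The singleton bounds give the second property. □

The exceptional columns cannot hide a large norm. We deduce this by combining our upper and lower bounds.

**Lemma 9.** *Let $A\in[-1,1]^{m\times N}$ and $g,\lambda\ge1$. Suppose that, for every $k$, every set of $k$ rows has norm at most $g$ after deleting at most $\lambda k$ columns. Then $\gamma_2(A)\le\lambda g\operatorname{polylog}(mN\lambda)$.*

*Proof.* Let $\epsilon_0=\min\{10^{-4},1/(2C_1)\}$, $R_0=\lceil\sqrt{\ln2N}/\epsilon_0\rceil$ and $z=R_0\mathbf 1$. At every database $x'\le2z$, the workload $A$ is $(g,\epsilon')$-trimmable with $\epsilon'=1/(2\lambda R_0)\le\epsilon_0$.

Lemma 5 gives an $(\epsilon',\epsilon_0/\sqrt N)$-DP mechanism that answers $A$ on these databases with error $\alpha=\lambda g\operatorname{polylog}(mN\lambda)$, with probability at least $3/4$. Compare its answers with $b=Az$, and apply Lemma 7 with $\epsilon_0$ and $J=[N]$. This gives $\gamma_2(A)\le(\alpha+\gamma_2(A))/2$, so $\gamma_2(A)\le\alpha$. □

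**Proof of Theorem 4.** Let $A=Q_\alpha(x)$ and $G=\gamma_2(A|_{\operatorname{supp}x})$. In this proof, $\Lambda$ denotes factors polylogarithmic in $mN$.

Suppose $X$ satisfies the conclusion of Lemma 8. Fix $k$ rows $B$ of $A$, with their vector $z$. For $\Lambda_2$ large enough, every database $x'\le\lceil2z\rceil$ lies in $\mathcal N_\epsilon(x)$. Since $Bz=Bx$, the rows of $B$ are within $\alpha$ of their thresholds at $z$. By Lemma 7, $B|_{\operatorname{supp}X}$ has norm at most $C_1\epsilon(\alpha+G)$ after deleting at most $2\lambda k$ columns.

This holds for every $B$, so Lemma 9 gives
$$\gamma_2(A|_{\operatorname{supp}X})\le\Lambda(1+\epsilon\alpha+\epsilon G).$$
The remaining samples have probability at most $1/N$ and squared norm at most $N$. The same bound therefore holds for $\Gamma_{1/4R}(A,x)$. By (2), it holds for $\Gamma_\epsilon(A,x)$ as well.

Finally, a sample at rate $\ln2N$ covers $\operatorname{supp}x$ with probability at least $1/2$. By (2), $G^2\le2\lceil\ln(2N)/\epsilon\rceil\,\Gamma_\epsilon(A,x)^2$. Thus
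$$\Gamma_\epsilon(A,x)\le\Lambda\big(1+\epsilon\alpha+\sqrt\epsilon\,\Gamma_\epsilon(A,x)\big).$$
If $\Lambda_2\ge4\Lambda^2$, then $\Lambda\sqrt\epsilon\le1/2$, and the last term can be absorbed into the left side. □

**Proof of Corollary 2.** Let $K=\lceil4\Lambda_1^2\Lambda_2^2\rceil$. By (2), Theorem 4 and $\epsilon\alpha/K\ge1$,
$$\Gamma_\epsilon(Q_\alpha(x),x)\le\sqrt K\,\Gamma_{\epsilon/K}(Q_\alpha(x),x)\le\frac{2\Lambda_2\,\epsilon\alpha}{\sqrt K}\le\frac{\epsilon\alpha}{\Lambda_1}.$$
The close calls are therefore admissible for Theorem 2 with $g=\epsilon\alpha/\Lambda_1\ge1$. □
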